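# Learning context-sensitive languages from few examples with subspace grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional lattice grammars can be learned from positive examples and membership queries in polynomial update time (Clark, 2010), but that result does not bound the amount of data. We replace the concept lattice with the lattice of subspaces of a vector space over GF(2). A single algorithm, with no parameters and polynomial update time, then learns a class that properly contains both Clark's class and the context-free classes of Kanazawa and Yoshinaka. It converges to a canonical grammar, and the number of sentences it needs is cubic in the number of features that grammar lists. For regular languages this is polynomial in the number of states. We also prove that no efficient learner can bound the total length of its data by a computable function of the size of a lattice grammar.

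## 1 Introduction

A grammar induction algorithm should be economical with data as well as with time. For distributional learners that use membership queries, time is much the better understood of the two. Clark (2010) showed that distributional lattice grammars (DLGs), which can represent some non-context-free languages, are identifiable in the limit with polynomial update time. He left open whether polynomially many data suffice. His proof needs an exemplar for every class of strings that the contexts distinguish, and even a small automaton can have exponentially many such classes.

Later work has mainly enlarged the learnable classes. Yoshinaka (2019) learns conjunctive grammars whose non-terminals are characterised by $k$ contexts. Kanazawa and Yoshinaka (2021; 2023) learn context-free grammars whose non-terminals are described by positive and negative contexts, and more generally by extended regular expressions over contexts. These learners are given a bound on such descriptions, and the degree of the polynomial grows with it. There are parameterised extensions to tuples (Clark and Yoshinaka, 2014) and graphs (Shoudai et al., 2026), which we do not treat. Bounds on the data are known for regular languages (Angluin, 1981) and under substitutability assumptions (see Kuriyama, 2026). For Clark's class and those of Kanazawa and Yoshinaka, we know of no bound that survives the addition of further examples. The difficulty is that new examples bring new contexts, and new contexts bring new false rules to refute.

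In this paper we address both problems. Our grammars store linear identities between features, so a basis of exemplars is enough. Our learner also chooses features in an order determined by the language, so further examples do no harm. The ingredients have precedents in the learning of multiplicity automata (Beimel et al., 2000), the propagation of linear equations in program analysis (Karr, 1976), and the canonical order of Oncina and García (1992).

After recalling DLGs in Section 2, we define subspace grammars in Section 3. Section 4 attaches to each language $L$ in our class a canonical grammar with at most $d(L)$ features. Section 5 shows that the class properly contains those of Clark and of Kanazawa and Yoshinaka, and bounds $d(L)$. Section 6 fixes the learning model. In Section 7 we prove the main result, Theorem 1: the class is learnable in polynomial update time from $3d(L)^3$ sentences. We then give languages on which our data have total length $O(n^7)$ although every DLG has $n^n$ exemplars. Finally, Theorem 2 answers Clark's question negatively when data are measured by total length.

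## 2 Basic definitions

Let $\Sigma$ be an alphabet of $\sigma$ letters, $\lambda$ the empty string, and $L\subseteq\Sigma^*$ a non-empty target language, whose members we call sentences. A context is a pair $f=(l,r)$ of strings. Its length is $|l|+|r|$ and its *extent* is $f'=\{w\mid lwr\in L\}$. For a set of strings $E$, let
$$Sub(E)=\{u\mid \exists l,r:\ lur\in E\},\qquad Con(E)=\{(l,r)\mid \exists u:\ lur\in E\}.$$

We state Clark's definition in terms of extents. A DLG consists of a finite set of exemplars $K\supseteq\Sigma\cup\{\lambda\}$, a finite set of contexts $F\ni(\lambda,\lambda)$, and the sentences in $F\odot KK=\{lxyr\mid (l,r)\in F,\ x,y\in K\}$. Its size is the total length of these. Put
$$cl(X)=K\cap\bigcap\{f'\mid f\in F,\ X\subseteq f'\}.$$
Let $\psi(w)=cl(\{w\})$ if $|w|\le 1$. Otherwise let $\psi(w)$ be the intersection of the sets $cl(\psi(u)\psi(v))$ over all splits $w=uv$ into non-empty strings. The language defined is $L(K,F)=\{w\mid\psi(w)\subseteq L\}$.

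We also allow $K=\Sigma^*$. By induction, $\psi(w)$ grows with $K$, and contains $w$ when $K=\Sigma^*$. Hence
$$L(\Sigma^*,F)\subseteq L(K,F)\quad\text{and}\quad L(\Sigma^*,F)\subseteq L.\tag{1}$$
Clark's class $\mathcal L_{\rm DLG}$ consists of the $L$ such that $L(\Sigma^*,F)=L$ for some finite $F$. We call a DLG *stable* if $L(K,F)=L(\Sigma^*,F)=L$.

## 3 Subspace grammars

**Example 1.** Let $L$ consist of the strings $ub_i$, $1\le i\le n$, where $u\in\{a_1,\dots,a_n\}^*$ contains $a_i$ an odd number of times. The $n$ contexts $(\lambda,b_i)$ divide the strings $u$ into $2^n$ classes. Yet on these strings the indicator functions $g_i$ of their extents are governed by just $n$ equations, $g_i(xy)=g_i(x)+g_i(y) \pmod 2$.

We now build a formalism around such equations. Let $K\subseteq Sub(L)$ be non-empty and closed under substrings. Then $W=KK\cup\Sigma$ is also closed under substrings. A *feature* is a subset of $W$, identified with its indicator function into GF(2). Thus $+$ is symmetric difference and $1$ is $W$.

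A language used as a feature is understood to be restricted to $W$. As $W$ is closed under substrings, restriction commutes with Boolean operations, concatenation and star.

**Definition 1.** *A distributional subspace grammar (DSG) is a triple $G=\langle K,V,Q\rangle$. Here $V$ is a finite-dimensional space of features containing $1$, and $Q\subseteq V$ is spanned by extents, one of which is $L$.*

To each string we assign a subspace of features that we predict it to lack. A subspace $I\subseteq V$ *asserts* $X$ if $1+X\in I$, and is *live* if it asserts a member of $Q$. For subspaces $I,J$, let $I\circ J$ be the space of all $h\in V$ that satisfy an equation
$$h(xy)=\sum_i a_i(x)\,b_i(y)\,c_i(xy)\qquad\text{for all }x,y\in K,\tag{2}$$
where $a_i,b_i,c_i\in V$ and, for each $i$, either $a_i\in I$ or $b_i\in J$. Define a partial map $\phi$ as follows.

- If $|w|\le1$, then $\phi(w)=\{h\in V\mid h(w)=0\}$.
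- If $|w|>1$, then $\phi(w)$ is the sum of the spaces $\phi(u)\circ\phi(v)$ over the splits $w=uv$ into non-empty strings for which $\phi(u)$ and $\phi(v)$ are defined and live. It is undefined if there is no such split.

The language of $G$ is $L(G)=\{w\mid \phi(w)\text{ is defined and asserts }L\}$.

Each pair $(x,y)\in K\times K$ gives a linear functional on $V\otimes V\otimes V$, namely $a\otimes b\otimes c\mapsto a(x)b(y)c(xy)$. Let $\mathcal I$, the space of *identities*, be the common kernel of these functionals. Then
$$h\in I\circ J\iff 1\otimes1\otimes h\in I\otimes V\otimes V+V\otimes J\otimes V+\mathcal I .$$

Given a basis of $V$, the *table* of $G$ lists the values of the basis on $\Sigma\cup\{\lambda\}$, the coordinates of $1$ and $L$, and reduced echelon bases of $Q$ and $\mathcal I$. It is finite even if $K$ is not, and it determines $L(G)$. A chart parser computes $\phi(w)$ from the table with $O(|w|^3)$ Gaussian eliminations, each polynomial in $\dim V$.

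**Lemma 1.** *If $I$ asserts $X$, $J$ asserts $Y$, and $Z\in V$ contains $XY\cap W$, then $I\circ J$ asserts $Z$.*

*Proof.* Let $h=1+Z$. On $K\times K$ we have $X(x)Y(y)h(xy)=0$. Therefore
$$h(xy)=(1+X)(x)\,h(xy)+X(x)\,(1+Y)(y)\,h(xy),$$
which has the form (2). □

**Lemma 2.** *If $K=Sub(L)$, then $L(G)\subseteq L$.*

*Proof.* We show by induction that if $\phi(w)$ is defined, then $w\in W$ and every member of $\phi(w)$ vanishes at $w$. This is clear for $|w|\le1$. Take a split $w=uv$ with $\phi(u)$ and $\phi(v)$ live. By induction $u$ lies in a member of $Q$, hence in some extent, hence in $K$. The same holds for $v$. So (2) applies at $(u,v)$, where every term on its right is zero. □

Liveness is needed because a sample supplies only substrings of sentences. Algorithm 1 of Clark (2010) needs a small repair at this point. If $L$ is the set of strings over $\{a,b\}$ that avoid $aa$, then its $K$ stays inside $L$, so every $\psi(w)$ does too, and the hypothesis is always $\Sigma^*$.

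**Lemma 3.** *If $V_1\subseteq V_2$ and $Q_1\subseteq Q_2$, then $L(\langle K,V_1,Q_1\rangle)\subseteq L(\langle K,V_2,Q_2\rangle)$.*

*Proof.* By induction, whenever $\phi_1(w)$ is defined, so is $\phi_2(w)$, and $\phi_1(w)\subseteq\phi_2(w)$. Indeed, live spaces remain live and every equation (2) remains available. □

Call $P\subseteq K\times K$ *saturating* if the functionals of its pairs already have common kernel $\mathcal I$.

**Lemma 4.** *Every saturating set has a saturating subset of at most $(\dim V)^3$ pairs.*

*Proof.* Choose pairs whose functionals form a basis of the span of all its functionals. □

## 4 Search

We next say how features are chosen. Let $E\subseteq L$ be non-empty, and possibly infinite, and put $K=Sub(E)$. We build a list of features $g_1,g_2,\dots$, which starts with $\emptyset$, $W$, $\{\lambda\}$ and the sets $\{a\}$ for $a\in\Sigma$. Round $t=1,2,\dots$ has three steps, and a step with no eligible candidate is skipped.

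1. Order $Con(E)$ by length, then by the length of the left part, then alphabetically. Let $f_t$ be the first context whose extent is not in the span of the extents of the contexts already chosen. Append $f_t'$.
2. For chosen contexts $f_1,\dots,f_j$ and $\epsilon\in\{0,1\}^j$, the *cell* $(j,\epsilon)$ is $\{w\in W\mid f_i'(w)=\epsilon_i\text{ for all }i\le j\}$. Order the cells by $j$ and then $\epsilon$. Append the first that is not in the list.
3. Order the sets $g_i+g_j$, $g_i\cap g_j$, $g_ig_j$ (concatenation) and $g_i^*$ by $\max(i,j)$, then by $(i,j)$, then by operation. Append the first that is not in the list.

After round $t$, let $V_t(E)$ be the span of the list and $Q_t(E)$ the span of the chosen extents. Since $f_1=(\lambda,\lambda)$, the triple $G_t(E)=\langle K,V_t(E),Q_t(E)\rangle$ is a DSG. We take its table in the basis formed by those entries of the list that are independent of their predecessors.

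By Lemmas 2 and 3, the languages $L(G_t(L))$ form an increasing chain of subsets of $L$.

**Definition 2.** *$\mathcal L_{\rm DSG}$ is the class of languages $L$ such that $L(G_t(L))=L$ for some $t$. We write $t(L)$ for the least such $t$, call $G_{t(L)}(L)$ the canonical grammar, and put $d(L)=\sigma+3+3t(L)$.*

Thus the canonical grammar lists at most $d(L)$ features. We say that $E$ *supports* round $t$ if $Con(E)$ contains the contexts chosen in the first $t$ rounds for $L$, and $Sub(E)\times Sub(E)$ is saturating for $G_t(L)$. This property passes to supersets of $E$ within $L$.

**Lemma 5.** *If $E$ supports round $t$, then $G_s(E)$ and $G_s(L)$ have the same table for all $s\le t$.*

*Proof.* Let $W=Sub(E)Sub(E)\cup\Sigma$. Restriction to $W$ is injective on $V_t(L)$. For if $h$ vanishes on $W$, then $1\otimes1\otimes h$ is an identity by saturation, so $h$ vanishes on $Sub(L)Sub(L)\cup\Sigma$.

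We show by induction on the steps that the two constructions make the same choices. Given this for the earlier steps, each candidate for $E$ is the restriction of the corresponding candidate for $L$. A candidate that is ineligible for $L$, being in the span or already listed, remains so after restriction. The candidate chosen for $L$, if any, is available for $E$; in step 1 this is part of the hypothesis. It lies in $V_t(L)$, so by injectivity it remains eligible, and it is therefore chosen.

Injectivity also preserves the linear dependencies in the list, so the bases and coordinates agree. The identities agree by saturation, since $V_s(L)\subseteq V_t(L)$. □

## 5 Weak generative power

We compare DSGs with conjunctive grammars (Okhotin, 2001), taking rules of the forms $A\to w$ with $|w|\le1$, $A\to B$, $A\to BC$ and $A\to B\,\&\,C$. The last derives any string that both $B$ and $C$ derive.

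A *description* of $L$ is such a grammar generating $L$, together with a language $X_A$ for each non-terminal, subject to three conditions.

- Each rule gives a true statement: respectively $w\in X_A$, $X_B\subseteq X_A$, $X_BX_C\subseteq X_A$ or $X_B\cap X_C\subseteq X_A$.
- The start symbol $S$ has $X_S\subseteq L$.
- In each rule $A\to BC$, each of $X_B$ and $X_C$ lies in the extent of a context, called its *guard*.

This adapts the sound pre-fixed points and guarded non-terminals of Kanazawa and Yoshinaka (2021; 2023). Every string derived from $A$ lies in $X_A$.

**Lemma 6.** *Take a description of $L$ and a DSG $G=\langle Sub(L),V,Q\rangle$. Suppose that $Q$ contains the extents of the guards and $V$ contains every $X_A$. If there are conjunctive rules, suppose also that $V$ contains the Boolean algebra generated by these sets and $L$. Then $L(G)=L$.*

*Proof.* Let $H$ be that Boolean algebra if there are conjunctive rules, and $V$ otherwise. We show by induction on derivations that if $A$ derives $w$, then $\phi(w)$ is defined and asserts every $Y\in H$ containing $X_A\cap W$.

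If $|w|\le1$, this holds because $w\in X_A\cap W$. If the rule is $A\to B$, or is $A\to BC$ with one part empty, then $w$ has a shorter derivation from a non-terminal whose set lies in $X_A$. If the rule is $A\to BC$ with non-empty parts $u,v$, then $\phi(u)$ and $\phi(v)$ assert $X_B$ and $X_C$ and the extents of their guards. They are therefore live, and Lemma 1 applies.

If the rule is $A\to B\,\&\,C$, then by induction $\phi(w)$ asserts both $Y_1=Y\cup X_B$ and $Y_2=Y\cup(W\setminus X_B)$, the latter because it contains $X_C\cap W$. As $1+Y=(1+Y_1)+(1+Y_2)$, it asserts $Y$.

Taking $A=S$ gives $L\subseteq L(G)$, and Lemma 2 gives equality. □

Let $\mathcal R(L)$ be the closure of the finite languages and the extents under Boolean operations, concatenation and star.

**Lemma 7.** *If $L$ has a description with all its sets in $\mathcal R(L)$, then $L\in\mathcal L_{\rm DSG}$.*

*Proof.* In steps 1 and 3, each candidate has finitely many predecessors. So every extent eventually lies in $Q_t(L)$, and the features that are eventually listed are closed under the operations of step 3. They therefore include the restriction of every member of $\mathcal R(L)$. Lemma 6 requires only finitely many of these. □

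**Lemma 8.** *Let $L(\Sigma^*,F)=L$. If some context has extent $\Sigma^*$, add one such context to $F$; this does not change $cl$. Then $L$ has a description whose guards are in $F$ and whose sets are intersections of extents of $F$.*

*Proof.* Take these intersections, including $\Sigma^*$, as non-terminals that denote themselves, with start symbol $L$. Call one *guarded* if it lies in an extent of $F$. Only $\Sigma^*$ can fail to be guarded. Include every rule that gives a true statement, provided that in $A\to BC$ both $B$ and $C$ are guarded.

We show by induction that $\psi(w)$ derives $w$ whenever $\psi(w)$ is guarded. This is clear for $|w|\le1$. Otherwise $\psi(w)$ is the intersection of those sets $cl(\psi(u)\psi(v))$ that are guarded, and there is at least one. If such a set lies in $(l,r)'$, then $\psi(u)\subseteq(l,vr)'$ and $\psi(v)\subseteq(lu,r)'$. By our convention on $F$, both are guarded even if they equal $\Sigma^*$. So each of these sets derives $w$, and conjunctive rules give their intersection. Finally, $\psi(w)\subseteq L$ for every $w\in L$. □

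Let $\mathcal L_{\rm KY}$ be the class of languages $L$ that have a context-free grammar, of any form, with sets $X_A\in\mathcal R(L)$ such that each rule gives a true inclusion and $X_S\subseteq L$. It covers the targets of Kanazawa and Yoshinaka (2021; 2023) for all values of their parameters.

**Proposition 1.** $\mathcal L_{\rm DLG}\cup\mathcal L_{\rm KY}\subsetneq\mathcal L_{\rm DSG}$.

*Proof.* Lemmas 7 and 8 deal with $\mathcal L_{\rm DLG}$. For $\mathcal L_{\rm KY}$, remove useless non-terminals. Then binarise the rules, using new non-terminals for letters and for prefixes of right-hand sides, whose sets are the corresponding singletons and concatenations. Every non-terminal $B$ occurs in a derivation $S\Rightarrow^*lBr$, so $lX_Br\subseteq X_S\subseteq L$ and $(l,r)$ is a guard. Lemma 7 applies.

For strictness we extend an example of Clark et al. (2008). With $i,j\ge0$, let
$$L=\{xa^ib^ic^j\}\cup\{ya^jb^ic^i\}\cup\{a^ib^ic^i\}\cup\{p^iq\}\cup\{p^is^j\mid j\ge i\}.$$
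Intersecting with $a^*b^*c^*$ shows that $L$ is not context-free. If all contexts of $F$ are shorter than $k$, then for $K=\Sigma^*$ we have $s^k\in\psi(q)$, and by induction $p^is^k\in\psi(p^iq)$. So $p^{k+1}q$ is rejected, and $L\notin\mathcal L_{\rm DLG}$.

The four parts other than the third have the usual context-free grammar. Apart from $S$, its non-terminals generate regular sets and the sets
$$X_A=(x,\lambda)',\quad X_B=(y,\lambda)',\quad X_A\cap a^*b^*,\quad X_B\cap b^*c^*,\quad L\cap p^*s^*.$$
Binarise as above, put $X_S=L$, and add $S\to A\,\&\,B$. Lemma 7 gives $L\in\mathcal L_{\rm DSG}$. □

We now bound the size of the canonical grammar. Consider the contexts of length at most $m$. Let $\nu_m$ be the number of classes into which they divide $\Sigma^*$, and $\rho_m$ the dimension of the span of their extents. Then $\rho_m\le\nu_m\le2^{\rho_m}$.

**Proposition 2.**

1. *If $L$ has a deterministic, or merely unambiguous, automaton with $n$ states, then $t(L)\le n^2$.*
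2. *If $L$ has a description whose guards have length at most $m$, and whose sets are Boolean combinations of extents of contexts of length at most $m$, then $t(L)\le3\nu_m$.*
3. *If $L$ has a description with such guards and no conjunctive rules, in which each set is a single letter or a Boolean combination of at most $k\ge1$ such extents, then $t(L)\le(13(\sigma+3+3\rho_m))^{2k}$.*

By Lemma 8, part 2 applies to every language of $\mathcal L_{\rm DLG}$.

*Proof.* For part 1, count the paths labelled $w$ between each pair of states, modulo 2. Every extent is a linear combination of these $n^2$ functions of $w$. So after $n^2$ rounds $Q$ contains every extent. It is then closed under $g\mapsto g_a$, where $g_a(x)=g(xa)$.

We claim that $g+g(w)\in\phi(w)$ for every $g\in Q$ and every non-empty prefix $w$ of a sentence. This is clear for letters. Let $w=ua$. Both $u$ and $a$ lie in extents, so by induction $\phi(u)$ and $\phi(a)$ are live. Write $A=\{a\}$ and $h=g+g(w)$. Checking the cases $y=a$ and $y\ne a$ gives
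$$h(xy)=(g_a+g_a(u))(x)\,A(y)+(1+A)(y)\,h(xy).$$
This has the form (2), which proves the claim. Taking $g=L$ shows that every non-empty sentence is accepted, and $\lambda$ is decided directly.

For part 2, after $\rho_m$ rounds the chosen extents form a basis for those of all contexts of length at most $m$. The non-empty cells with $j\le\rho_m$ are unions of the at most $\nu_m$ classes, and any two are nested or disjoint. There are thus fewer than $2\nu_m$ of them, and $2\nu_m$ further rounds list them all. They span the required Boolean algebra, so Lemma 6 applies.

For part 3, let $s$ be $\sigma+3$ plus three times the number of rounds so far. Another $4s^2$ rounds list all pairwise intersections of the current entries, and raise $s$ to at most $13s^2$. Start after round $\rho_m$ and do this $\lceil\log_2k\rceil$ times. Within the stated number of rounds, all intersections of at most $k$ basis extents are listed. A Boolean function of $k$ extents is a polynomial of degree at most $k$ in them, and hence in the basis extents. It therefore lies in $V$, and Lemma 6 applies. □

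## 6 Learning Model

We use the same variant of Gold's (1967) model as Clark. The learner reads an enumeration of $L$, may ask membership queries, and outputs a hypothesis after each example. It *identifies* $L$ if, on every enumeration, its hypotheses are eventually constant and define $L$. It has *polynomial update time* if each step takes time polynomial in $\sigma$ and in the number and maximum length of the examples so far.

Update time alone is a weak requirement, since a learner can postpone its work (Pitt, 1989). Following de la Higuera (1997), we call a non-empty finite set $E_0\subseteq L$ a *characteristic sample* if the hypothesis is correct after every finite sequence of sentences that includes $E_0$.

Counting the sentences of $E_0$ is also open to abuse, because one enormous sentence buys a great deal of time (see Eyraud et al., 2016, for a survey of such criteria). We therefore say exactly which samples will do. For $L\in\mathcal L_{\rm DSG}$, call $E\subseteq L$ *sufficient* if it supports round $t(L)$ and, when $t(L)>1$, contains a sentence rejected by $G_{t(L)-1}(L)$. Let $\tau(L)$ be the least length such that the sentences up to that length form a sufficient set. It is the length needed to exhibit the canonical grammar and one failure of its predecessor.

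## 7 Learning Algorithm

The learner adds features until its grammar covers the data.

### 7.1 Algorithm

**Algorithm 1:** DSG learning algorithm

```
Data: sentences w_1, w_2, ...; a membership oracle
Result: a sequence of tables
E ← ∅
for each w_i do
    E ← E ∪ {w_i}
    W ← Sub(E)Sub(E) ∪ Σ
    query lwr for all (l,r) ∈ Con(E) and w ∈ W
    t ← 1
    while E ⊄ L(G_t(E)) do t ← t + 1
    output the table of G_t(E)
end
```

**Lemma 9.** *Algorithm 1 has polynomial update time, with one polynomial for all targets.*

*Proof.* We first show that the inner loop stops by $t=|Con(E)|$. By then $Q$ contains the extent of every context in $Con(E)$, so $\phi(a)$ is live for every letter $a$ occurring in $E$. For $uv\in E$ with $u\neq\lambda$, the space $\phi(u)$ asserts $(\lambda,v)'$. This follows by induction on $|u|$ from Lemma 1 and the inclusion $(\lambda,av)'\{a\}\subseteq(\lambda,v)'$. Taking $v=\lambda$ shows that the non-empty members of $E$ are accepted, and $\lambda$ is decided directly.

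The sets $Con(E)$ and $W$ have polynomial size, and each feature is a bit vector over $W$. Step 1 is Gaussian elimination. In step 2 the empty set is already listed, and for each $j$ there are at most $|W|$ non-empty cells. Step 3 has quadratically many candidates in the length of the list, each computable by dynamic programming over $W$. Building the table and parsing $E$ are polynomial by Section 3. □

**Lemma 10.** *If $E$ is sufficient, Algorithm 1 outputs the table of the canonical grammar.*

*Proof.* By Lemma 5, $G_t(E)$ and $G_t(L)$ have the same table for $t\le t(L)$. For $t<t(L)$, Lemma 3 shows that this grammar rejects a sentence of $E$. For $t=t(L)$ it defines $L$, and the loop stops. □

**Theorem 1.** *Algorithm 1 identifies $\mathcal L_{\rm DSG}$ in the limit with polynomial update time. Every $L\in\mathcal L_{\rm DSG}$ has a characteristic sample of at most $3d(L)^3$ sentences, each of length at most $\tau(L)$. Once these have appeared, in any order and among any other sentences, the output is always the table of the canonical grammar.*

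*Proof.* Take any sufficient set. By Lemma 4, at most $d(L)^3$ pairs of its substrings are enough to saturate. Keep two sentences for each of these pairs, one for each chosen context, and, if $t(L)>1$, one rejected by $G_{t(L)-1}(L)$. This leaves a sufficient set of at most $2d(L)^3+t(L)+1\le3d(L)^3$ sentences.

The set $L$ is itself sufficient, so $\tau(L)$ is finite. Apply the same reduction to the sentences of length at most $\tau(L)$. Supersets of a sufficient set within $L$ are sufficient, so Lemmas 9 and 10 complete the proof. □

In the three cases of Proposition 2, the number of sentences is respectively
$$O((n^2+\sigma)^3),\qquad O((\nu_m+\sigma)^3),\qquad(\rho_m+\sigma)^{O(k)}.$$
The learner is told neither which case holds nor the values of $n$, $m$ and $k$. The first bound holds however many congruence classes the automaton has.

### 7.2 The length of the examples

We first show that the change of representation can save an exponential amount in total length. Take as letters the following maps on $\{1,\dots,n\}$, where $n\ge3$: the transpositions $(i\ j)$, and the maps $[i\to j]$ that send $i$ to $j$ and fix everything else. The identity is included, and is written $(i\ i)$ or $[i\to i]$. The alphabet begins with $(1\ 2),\dots,(1\ n)$. Strings act from left to right, and $L_n=\{w\mid w(1)=1\}$.

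**Proposition 3.** *Algorithm 1 has a characteristic sample for $L_n$ of total length $O(n^7)$. Every DLG defining $L_n$ has at least $n^n$ exemplars.*

So any learner that outputs DLGs in polynomial update time needs exponentially long data on $L_n$.

*Proof.* Round $j\le n$ chooses a context with extent $\{w\mid w(1)=j\}$. These sets and the letters give a left-linear description, so $t(L_n)\le n$ by Lemma 6. After $n-1$ rounds the letter $(1\ n)$ is not live, and the sentence $(1\ n)(1\ n)$ is rejected. Hence $t(L_n)=n$ and $d(L_n)=O(n^2)$.

In these rounds step 3 combines only initial entries, since there are more than $3n$ sums of two letters. So all features of a string are determined by its *profile*: its map, its first and last letters, whether it is a power of one letter, and the string itself if its length is at most 2. The profiles of $x$ and $y$ determine that of $xy$. Pairs of representatives of the profiles are therefore saturating.

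Every map is a product of at most $2n$ letters: collapse each fibre to a point and then permute. So every profile has a representative of length $O(n)$, and one more letter makes it a sentence. Thus $\tau(L_n)=O(n)$, and Theorem 1 gives the first claim.

Now take a DLG for $L_n$, and let $j\ne k$. Some context of $F$ accepts $[i\to j]$ but not $[i\to k]$. Otherwise $\psi([i\to k])\subseteq\psi([i\to j])$, and accepting the sentence $(1\ i)[i\to j](j\ 1)$ would entail accepting the non-sentence $(1\ i)[i\to k](j\ 1)$.

Each extent is a condition on the image of a single point, which for this context must be $i$. Hence $\{w\mid w(i)=j\}$ is an intersection of extents of $F$. By induction, every member of $\psi(w)$ has the same map as $w$. If no exemplar had that map, then $\psi(w)$ would be empty. So would $\psi(w[1\to2])$, and the non-sentence $w[1\to2]$ would be accepted. □

In general, however, long examples are unavoidable. The next proof starts from the two-sample argument of de la Higuera (1997); Chen et al. (2025) likewise derive uncomputable length bounds from undecidability for context-free grammars. The work here lies in staying within stable DLGs, whose size includes their exemplars.

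**Theorem 2.** *Fix a four-letter alphabet, a learner with polynomial update time, and a computable function $\beta$. For some $n$, some language with a stable DLG of size at most $n$ has no characteristic sample of total length at most $\beta(n)$. This holds whatever representation the learner outputs.*

*Proof.* Suppose otherwise. Then there is a computable $\gamma$ such that two languages with stable DLGs of size at most $n$ are equal whenever they agree up to length $\gamma(n)$. Indeed, choose $\gamma(n)\ge\beta(n)$ to exceed the running time on two characteristic samples together. On their union the learner receives the same answers for both targets, and must be correct for both.

We use $\gamma$ to decide whether two non-terminals $X,Y$ of a grammar in Chomsky normal form derive a common string. This problem is undecidable (Bar-Hillel et al., 1961).

*The two languages.* Let the grammar have terminals $T$ and non-terminals $N$. Add a terminal $e$ and, for each $M\subseteq N$, terminals $M^0,M^1$ with rules $A\to M^0e$ and $A\to M^1e$ for $A\in M$. A *body* is a non-empty string of terminals, and its *type* is the set of non-terminals that derive it. The body $M^ie$ has type $M$. A derivation can produce a substring $M^ie$ only by one of the new rules, so:

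(∗) Replacing a substring $M^ie$ by a body whose type includes $M$ does not shrink the type of the whole.

Let $\mathcal M$ be a non-empty family of subsets of $N$, closed under taking subsets. Put $R=T\cup\{e\}\cup\{M^1\mid M\in\mathcal M\}$. Call a body *bad* if it lies in $R^+$ and its type is not in $\mathcal M$. Let $U_A$ be the set of bodies derived from $A\in N$, and let $U_R=R^*$. Introduce a marker $\#_A$ for each $A\in N\cup\{R\}$.

We call terminals and markers *tokens*. We work over $\{a,b,c,\diamond\}$ and identify the $i$-th token with $ab^ic$, for $i\geq 1$. Let $y_1,y_2,\dots$ list the four letters and the non-empty prefixes of tokens, and put $Z=\{y_j\diamond b^j\diamond\}$. Let $\Omega$ be the set of strings with a bad substring. Define
$$L_0=Z\cup\bigcup_{A\in N\cup\{R\}}\#_AU_A\#_A,\qquad L_1=L_0\cup\Omega.$$
Let $F_1$ consist of the contexts $(\lambda,\#_A)$ and $(\#_A,\#_A)$, together with $(\lambda,s)$ for every suffix $s$, including $\lambda$, of a tag $\diamond b^j\diamond$. Let $F_0$ be $F_1$ without $(\#_R,\#_R)$.

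In $L_0$, the contexts $(\lambda,\#_A)$, $(\#_A,\#_A)$ and $(\lambda,\diamond b^j\diamond)$ have extents $\#_AU_A$, $U_A$ and $\{y_j\}$. For $s\ne\lambda$, the extent of $(\lambda,s)$ consists of prefixes of strings of $Z$. In $L_1$ each extent gains exactly $\Omega$, since a bad substring cannot overlap an adjoined marker or tag suffix.

*Completeness.* We show that $L(\Sigma^*,F_i)=L_i$ for target $L_i$. We repeatedly use the fact that an intersection of extents of $F_i$ which contains $\psi(u)\psi(v)$ also contains $\psi(uv)$.

For $L_0$, appending one letter at a time gives $\psi(y_j)\subseteq\{y_j\}$, and then gives the acceptance of $Z$. Induction on derivations gives $\psi(u)\subseteq U_A$ for $A\in N$ and $u\in U_A$. Hence $\psi(\#_Au)\subseteq\#_AU_A$. For $A=R$ we obtain this last inclusion by appending one token at a time to $\#_R$. In both cases $\#_Au\#_A$ is accepted.

For $L_1$ the same inclusions hold with $\Omega$ added on the right, and also $\psi(u)\subseteq U_R\cup\Omega$ for $u\in R^+$. If $u$ is bad, its type is non-empty, and every member of $U_R\cap\bigcap_{A\in\mathrm{type}(u)}U_A$ is bad. So $\psi(u)\subseteq\Omega$. The set $\Omega$ is the intersection of the extents $\{a\}\cup\Omega$ and $\{b\}\cup\Omega$. Adding letters on either side therefore gives $\psi(w)\subseteq\Omega$ for all $w\in\Omega$.

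*Short exemplars.* Let $K$ contain all strings up to the greatest length of a string of $Z$ or a sequence of four tokens. Let $h$ be at least the length of every string in $F_1\odot KK$. Suppose that no bad body has length at most $h$. We show that $K$ and $F_i$ give a stable DLG for $L_i$. The two languages agree on $F_1\odot KK$, so we may compute both DLGs from $L_0$.

Let $C(w)$ be the set of contexts of $F_i$ that accept $w$ in $L_0$. If $C(w)\neq\emptyset$, then either $w$ is a prefix of a string of $Z$, or it has one of the forms $u$, $\#_Au$, $\#_Au\#_A$ with $u$ a body or empty. For non-empty $w$, with $w\notin\Omega$ when $i=1$, define $\bar w\in K$ by the first case that applies.

- If $C(w)=\emptyset$, let $\bar w=aa$, which is not a substring of any string of $L_0$.
- If $w$ has one of the three forms, and $u$ has at least two tokens and type $M$, replace $u$ by two tokens. For $i=1$ use $M^1e$ if $u\in R^+$, and $M^0e$ otherwise. For $i=0$ use $ee$ if the marker is $\#_R$, and $M^0e$ otherwise.
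- Otherwise let $\bar w=w$.

We have $C(\bar w)=C(w)$. For $i=1$ the replacement preserves both the type and membership of $R^*$, as $u$ is not bad. For $i=0$, only membership of $R^*$ matters after $\#_R$, and only the type matters elsewhere.

We also have $C(\bar x\bar y)\subseteq C(xy)$. To see this, assume that the left side is non-empty, so that neither $\bar x$ nor $\bar y$ is $aa$. We may also assume that a replacement was made. Then $\bar x\bar y$ contains two consecutive tokens, so it has one of the three forms. Undoing the replacements preserves that form, and keeps the body in $R^*$ if it was there. Unless the marker is $\#_R$, where the type is irrelevant, (∗) shows that the type does not shrink. So no context is lost.

Letters satisfy $\bar w=w$, and for a split $w=xy$ we have $C(\bar x\bar y)\subseteq C(\bar w)$. By induction $\bar w\in\psi(w)$. If $w$ is accepted, then $\bar w\in L_0$ and so $w\in L_0$. The remaining strings are $\lambda$, which is decided directly, and for $i=1$ those of $\Omega\subseteq L_1$. Thus $L(K,F_i)\subseteq L_i$. With (1) and completeness, the DLG is stable.

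*The decision procedure.* The sets $K,F_0,F_1$ do not depend on $\mathcal M$. We can therefore compute a bound $n$ on the sizes of both DLGs that holds for all $\mathcal M$. Choose $h$ as above with $h\ge\gamma(n)$. Start with $\mathcal M=\{\emptyset\}$. While there is a bad body of length at most $h$, add its type and all subsets of that type to $\mathcal M$. This process terminates.

At the end $L_0$ and $L_1$ have stable DLGs of size at most $n$ and agree up to length $h$. They are therefore equal. No body belongs to $L_0$, so there is no bad body at all. Hence $\mathcal M$ contains the type of every string of $T^+$.

Conversely, each member of $\mathcal M$ is included in the type of some string of $T^+$, by induction on the process. For a bad body has non-empty type, and so consists of terminals of $T$ and pairs $M^1e$ with $M$ already in $\mathcal M$. By induction and (∗), we can replace these pairs by strings of $T^+$ without shrinking its type.

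So $X$ and $Y$ derive a common string in the original grammar exactly when $\{X,Y\}\in\mathcal M$. This decides an undecidable problem. □

The inclusions in the completeness argument form descriptions of $L_0$ and $L_1$ with guards in $F_1$. By part 2 of Proposition 2, $d(L_0)$ and $d(L_1)$ are also computably bounded. The same proof thus shows that $\tau(L)$ in Theorem 1 cannot be replaced by a computable function of $d(L)$.

## 8 Conclusion

Clark's theorem can be strengthened in three ways at once. The class can be enlarged to include $\mathcal L_{\rm KY}$ under a single polynomial, the final grammar can be made independent of the presentation, and the number of examples can be bounded. For regular languages that number is polynomial in the number of states, even when there are exponentially many congruence classes. A bound on total length in terms of the size of a DLG is impossible.

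Our bounds on $d(L)$ have two limitations. They count all contexts up to the length required, and we do not show that $d(L)$ is polynomial in the size of the smallest DLG. Also, step 3 of the search enumerates expressions from the bottom up, so $d(L)$ may be very large when a description needs deeply nested ones. A better order on features could improve both.
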